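# Randomness Requirements of Unbiased Sum-Product Algorithms under Stochastic Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic rounding (SR) is usually analyzed with an independent random number for each operation. For sum-product algorithms with multi-linear errors, the result is then unbiased, and its error is controlled by a martingale length $m$ that can be far smaller than the number of operations. In this paper, we ask how many random numbers such an algorithm really needs. We show that $m$ numbers suffice for a computation tree, and that $(m+1)\ln(m+1)$ suffice for any multi-linear DAG, whatever its size. The result remains exactly unbiased and the known probabilistic error bound is unchanged. We prove matching lower bounds in binary floating-point arithmetic with unbounded exponent. They assume that the random numbers do not depend on the data and that the result is exactly unbiased for all inputs and precisions, and they measure randomness by entropy per bit. Every tree that reads each input once needs exactly $m$ numbers, and some DAGs need $m\ln m-\mathcal O(m\ln\ln m)$. As applications, Karatsuba multiplication and pairwise summation need only logarithmically many random numbers, while recursive summation needs one per addition.

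## 1. Introduction

*Stochastic rounding* (SR) chooses between the two floating-point neighbors of a real number by comparing its position with a uniform random threshold. With independent thresholds, the rounding errors are mean independent [2]. De Oliveira Castro, El Arar, Petit and Sohier [3] used this property to analyze sum-product algorithms with multi-linear errors, in which the two factors of a product never share a rounding error. They attach to the algorithm a *martingale length* $m$ and a condition number $\mathcal K$. The result is unbiased, and its relative error is $\mathcal O(\mathcal K\sqrt m\,u)$ with high probability, where $u$ is the unit roundoff.

For Karatsuba multiplication of polynomials with $N$ coefficients, $m$ is logarithmic in $N$. The algorithm nevertheless draws more than $N^{1.58}$ random numbers. It is natural to ask whether the required randomness is governed by the number of operations or by $m$.

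Generating thresholds can be a bottleneck in practice [11], and previous work reduces this cost in two ways. The first shortens each threshold, at the price of a bias [4, 6]; see [5] for a survey. The second shares thresholds. In the work closest to ours, Wang et al. [11] use one threshold for many entries of a tensor. They observe that linear maps of the rounded entries stay unbiased, and that this extends across layers with independent thresholds. Their argument does not cover products of two randomly rounded quantities. We know of no general upper bound on the number of thresholds an algorithm needs, and of no lower bound.

Section 3 proves the upper bounds. Trees need at most $m$ random numbers. Multi-linear DAGs need at most $(m+1)\ln(m+1)$, which we obtain by applying the classical construction of $k$-wise independent variables [8] level by level. Section 4 applies these results to summation, matrix multiplication and Karatsuba multiplication.

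Section 5 proves the lower bounds, for arbitrary data-independent joint distributions of the thresholds that give exact unbiasedness. For trees that read each input once, $m$ is exactly the amount of randomness required. For DAGs, the worst case is $(1+o(1))\,m\ln m$. Known lower bounds for $k$-wise independent sample spaces [9] take independence as their hypothesis. Here, independence has to be deduced from the mean of a floating-point result.

## 2. Preliminaries

Let $\mathbb F_p$ be the binary floating-point numbers of precision $p\ge2$, with unbounded exponent. We write $u=2^{1-p}$ and $\gamma_k(u)=(1+u)^k-1$. For $x>0$ outside $\mathbb F_p$, with neighbors $x^-<x<x^+$, and for a *threshold* $U\in[0,1)$, set

$$\mathrm{fl}(x;U)=\begin{cases}x^+&\text{if } U<\dfrac{x-x^-}{x^+-x^-},\\ x^-&\text{otherwise.}\end{cases}$$

Elements of $\mathbb F_p$ are left unchanged, and $\mathrm{fl}(-x;U)=-\mathrm{fl}(x;U)$. Then $\mathrm{fl}(x;U)=x(1+\delta)$ with $|\delta|\le u$, and $\mathbb E(\delta)=0$ if $U$ is uniform.

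An algorithm is a DAG $G$ with inputs and $n$ binary operations in $\{+,-,\times\}$, each contributing to some output. Constants count as inputs. We write $z$ for the exact value of a node and $\hat z$ for its computed value. Operation $g$ has threshold $U_g$ and relative rounding error $\delta_g$. We say that $h$ is *below* $g$ if $h\ne g$ and there is a path from $h$ to $g$.

**Definition 2.1** ([3]). $G$ is *multi-linear* if no operation is at or below both operands of a multiplication. The *level* of an input is $0$, and

$$m(x\pm y)=1+\max\{m(x),m(y)\},\qquad m(x\times y)=1+m(x)+m(y).$$

The *martingale length* $m$ of $G$ is the largest level of an output.

Multi-linear DAGs are the multiplicatively disjoint circuits of Malod and Portier [10]. A *tree* has one output and uses each other operation once as an operand. It is *read-once* if it also uses each input once.

Expanding a node produces *terms*, called parse trees in [10]. An input $x$ has one term, with no operation and with weight $x$. A term of $z=x\pm y$ consists of $z$ and a term of one operand, with the corresponding sign. A term of $z=x\times y$ consists of $z$ and one term of each operand, and the weights are multiplied. In a multi-linear DAG no operation occurs twice in a term, so

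$$\hat z=\sum_T w_T\prod_{g\in T}(1+\delta_g),\qquad z=\sum_T w_T. \tag{2.1}$$

The largest term of $z$ has exactly $m(z)$ operations. For $z\neq0$, we set $\mathcal K_z=\sum_T|w_T|/|z|$. This satisfies the recurrences that define the condition number in [3].

**Definition 2.2.** A *threshold law* is a joint distribution $\mu$ of $(U_g)_g$ with uniform marginals. It may depend on $G$, but not on the inputs. It is *unbiased in precision $p$* if $\mathbb E(\hat z)=z$ for every output and all inputs in $\mathbb F_p$. It is *unbiased* if this holds for every $p$.

Let $H_b(\mu)$ be the Shannon entropy, in bits, of $(\lfloor 2^bU_g\rfloor)_g$. The *number of random numbers needed by $G$* is

$$\rho(G)=\inf_{\mu\text{ unbiased}}\ \liminf_{b\to\infty}\frac{H_b(\mu)}{b}.$$

The lower limit is Rényi's lower information dimension. It equals $R$ when the thresholds are copies of $R$ independent uniform numbers. Conversely, any generator of the leading $b$ bits of the thresholds needs a seed of at least $H_b(\mu)$ bits.

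## 3. Sharing randomness in sum-product computation graphs

In this section, we give a sufficient condition on a threshold law, and then satisfy it for trees and for DAGs. We use one martingale per term, as in [2], and combine them by convexity. Unlike the induction of [3], this does not require a filtration common to all terms.

### 3.1. A sufficient condition

Call a law *admissible* if every term of every output has an ordering $g_1,\dots,g_r$ with the following property. For each $i$, $U_{g_i}$ is independent of the family formed by the thresholds of $g_1,\dots,g_{i-1}$ and of all operations below $g_1,\dots,g_i$. The fully independent law is admissible: order each term by level.

**Lemma 3.1.** *An admissible law on a multi-linear DAG is unbiased. Moreover, for each output $z\ne0$ and all $0<\lambda<1$,*

$$\frac{|\hat z-z|}{|z|}\le\mathcal K_z\sqrt{u\gamma_{2m}(u)}\sqrt{\ln(2/\lambda)} \tag{3.1}$$

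*with probability at least $1-\lambda$.*

*Proof.* Fix a term $T$. The family in the definition determines $\delta_{g_1},\dots,\delta_{g_{i-1}}$ and the operands of $g_i$. Hence $\mathbb E[\delta_{g_i}\mid\delta_{g_1},\dots,\delta_{g_{i-1}}]=0$. The sequence $\prod_{j\le i}(1+\delta_{g_j})-1$ is therefore a martingale starting at $0$, whose $i$th increment is at most $u(1+u)^{i-1}$ in absolute value. Its last value $\Psi_T$ has mean zero, so (2.1) gives $\mathbb E(\hat z)=z$.

Hoeffding's lemma [7] states that $\mathbb E(e^{sX})\le e^{s^2c^2/2}$ if $\mathbb E(X)=0$ and $|X|\le c$. Applying it conditionally to each increment gives, for all real $s$,

$$\mathbb E(e^{s\Psi_T})\le e^{s^2V/2},\qquad V=\sum_{i=1}^m u^2(1+u)^{2i-2}\le\frac{u\gamma_{2m}(u)}2 .$$

By (2.1), $(\hat z-z)/(\mathcal K_z|z|)$ is a convex combination of the variables $\pm\Psi_T$. It satisfies the same inequality by Jensen's inequality. By Chernoff's bound, its absolute value exceeds $\sqrt{2V\ln(2/\lambda)}$ with probability at most $\lambda$. ∎

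Inequality (3.1) is the bound given in [3] for independent thresholds, with $m$ counting the martingale increments.

### 3.2. Trees

**Theorem 3.2.** *A tree of martingale length $m$ has an admissible law in which every threshold is one of $m$ independent uniform numbers $V_1,\dots,V_m$.*

*Proof.* We assign offsets from the output downward, starting with $o(z)=0$. Both operands of an addition or subtraction inherit its offset. For $g=x\times y$, set $o(x)=o(g)$ and $o(y)=o(g)+m(x)$. Let $i(g)=o(g)+m(g)$ and $U_g=V_{i(g)}$.

By induction, the operations below $g$ have indices strictly between $o(g)$ and $i(g)$. The two factors of a product use disjoint ranges of indices, so the operations of a term have distinct indices. Ordering each term by index proves admissibility. ∎

### 3.3. DAGs

In a DAG, an operation may have to be independent of different partners in different terms. We therefore replace copies by limited independence. Let $k_t$ be the largest number of operations of level $t$ in a term of an output.

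**Lemma 3.3.** *In a multi-linear DAG, $k_t\le (m+1)/(t+1)$.*

*Proof.* We show by induction that a term of a node $z$ has at most $(m(z)+1)/(t+1)$ operations of level $t$. Levels increase strictly along edges, so the count is $0$ if $m(z)<t$ and $1$ if $m(z)=t$.

Suppose $m(z)>t$. For an addition or subtraction, the count is that of a term of one operand. For $z=x\times y$, it is at most

$$\frac{m(x)+1}{t+1}+\frac{m(y)+1}{t+1}=\frac{m(z)+1}{t+1}.\qquad∎$$

**Theorem 3.4.** *Let $G$ be a multi-linear DAG, and let*

$$R=\sum_{t=1}^m k_t\le(m+1)\ln(m+1).$$

*For any word length $\beta\ge\max\{1,\log_2 n\}$, there is an admissible law in which each successive $\beta$-bit word of all the thresholds is computed from $R$ random words. In particular, $\rho(G)\le R$.*

*Proof.* Label the operations with distinct elements $a_g$ of the field with $2^\beta$ elements. For each level $t$ and each $j\ge1$, draw independently a uniform polynomial $Q_{t,j}$ of degree less than $k_t$. Take $Q_{m(g),j}(a_g)$ as the $j$th word of the binary expansion of $U_g$.

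By Lagrange interpolation, any $k_t$ thresholds of level $t$ are independent and uniform [8]. Different levels are independent. Ordering each term by level thus proves admissibility. The bound on $R$ follows from Lemma 3.3. ∎

**Remark 3.5.** Copies alone can require exponentially more numbers. Let $y_i=(a_i+b_i)-c_i$ for $1\le i\le N$, and compute $\sum_{i<j}y_iy_j$ by pairwise summation. Then $m=\mathcal O(\log N)$. Set $(a,b,c)=(1,u/2,1)$ for two indices, and set all other inputs to $0$. If the two additions $a+b$ share a threshold, the mean result is $u^2/2$ instead of $u^2/4$. These $N$ additions thus need distinct thresholds.

**Remark 3.6.** Sharing preserves (3.1), but it may increase the variance. With polynomials of degree less than $2k_t$, the union of two terms can be treated level by level as above. A factor $(1+\delta_g)^2$ has conditional mean in $[1,1+u^2/4]$. Hence $2R$ random numbers give

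$$\operatorname{Var}(\hat z)\le\sum_{T,T'}|w_Tw_{T'}|\,\gamma_{|T\cap T'|}(u^2/4),$$

which is also what this argument gives for independent thresholds.

## 4. Applications

The exact values in this section also use Theorem 5.2.

### 4.1. Summation

A summation tree of height $h$ is read-once and has $m=h$, so it needs exactly $h$ random numbers. Pairwise summation of $N$ numbers needs $\lceil\log_2N\rceil$, one per level.

Recursive summation has a term containing all $N-1$ additions. It is unbiased if and only if its thresholds are mutually independent.

### 4.2. Matrix multiplication

Consider the product of two $N\times N$ matrices with pairwise inner products. Each entry is a read-once tree with $m=1+\lceil\log_2N\rceil$, and all entries can use the same numbers $V_i$. The whole product therefore needs exactly $1+\lceil\log_2N\rceil$ random numbers.

### 4.3. Karatsuba polynomial multiplication

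Let the two polynomials have $N$ coefficients, with $N$ a power of two. With the summation order of [3], the DAG is multi-linear and $m\le3\log_2N+1$.

Each term contains a single multiplication, so it is a union of two paths and $k_t\le2$. By Theorem 3.4, $6\log_2N+2$ random numbers suffice for all the coefficients. Each word of a threshold costs at most one multiplication and one addition in the finite field.

## 5. Lower bounds

Let $P=2^p$. The floating-point numbers in $[P/2,P]$ are the integers, and those in $[P,2P]$ are the even integers. Both lower bounds use this change of spacing to detect dependence between thresholds.

For $\theta\in[0,1)$, let $\psi_\theta(U)=\mathbf 1[U<\theta]-\theta$, and extend $\psi_\theta$ with period $1$ in $\theta$. Define

$$\varepsilon(\tau;U)=\begin{cases}\psi_\tau(U)&\tau\le0,\\ 2\psi_{\tau/2}(U)&\tau\ge0,\end{cases}\qquad W(\tau;U)=\varepsilon(\tau;U)-\varepsilon(\tau-2;U).$$

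Then $\mathrm{fl}(P+\tau;U)=P+\tau+\varepsilon(\tau;U)$ for $|\tau|\le P/2$.

**Lemma 5.1.** *$W(\tau;U)=0$ unless $0<\tau<2$. If $2^b\theta$ is an integer and $\theta_i=2^i\theta \bmod 1$, then*

$$\psi_\theta(U)=\sum_{i=0}^{b-1}2^{-i-1}W(2\theta_i;U).$$

*Proof.* The first claim follows from periodicity. Since $W(2\theta_i;\cdot)=2\psi_{\theta_i}-\psi_{2\theta_i}$, the sum telescopes to $\psi_\theta-2^{-b}\psi_{2^b\theta}=\psi_\theta$. ∎

**Theorem 5.2.** *Let $G$ be a read-once tree, and let $\mu$ be unbiased in every precision. Then the thresholds of each term of the output are mutually independent. Consequently, $H_b(\mu)\ge mb$ for all $b$, and $\rho(G)=m$.*

*Proof.* See Appendix A.

For DAGs, a product of about $m/t$ chains of length $t$ is allowed for every $t$. The next result nests such products at all scales, so that their requirements add up. It needs unbiasedness in only one precision.

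**Theorem 5.3.** *There is a constant $C$ such that, for all large $m$, there are an integer $\ell\ge m\ln m-Cm\ln\ln m$ and a multi-linear DAG $G_m$ with the following properties.*

1. *$G_m$ has one output, martingale length at most $m$, and $n\le 2^{C\ln^3m}$ operations.*
2. *If $2^p\ge4(n+1)$ and $\mu$ is unbiased in precision $p$, then for $1\le b\le p-1$, each value of $(\lfloor2^bU_g\rfloor)_g$ has probability at most $(2m/2^b)^\ell$.*

*In particular, such a law has $H_b(\mu)\ge\ell\,(b-\log_2(2m))$, and $\rho(G_m)\ge\ell$.*

*Proof.* See Appendix B.

Theorems 3.4 and 5.3 determine the worst case, including its constant.

**Corollary 5.4.** *The supremum of $\rho(G)$ over multi-linear DAGs of martingale length at most $m$ is $(1+o(1))\,m\ln m$.*

## 6. Conclusion

The martingale length controls both the error of a multi-linear algorithm under SR and the randomness needed to keep it unbiased. A read-once tree needs exactly $m$ random numbers. Reusing intermediate results costs at most a factor asymptotic to $\ln m$, and this factor is attained.

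The lower bounds concern exact unbiasedness and data-independent thresholds. They do not rule out shorter seeds when a small bias is tolerated. We also do not determine $\rho(G)$ for every individual DAG. Horner's algorithm, for instance, reads its argument repeatedly and falls outside Theorem 5.2.

## Appendix A. Trees

Let $\eta=1/P$. All limits are taken as $p\to\infty$. The following lemma lets a multiplication imitate an addition with a prescribed fractional part.

**Lemma A.1.** *Let $\nu_1\ne\nu_2$, and let $Y_p$ be reals with $Y_p/P^{3/4}\to\nu_1+\nu_2$. There are even integers $M_p,M_p'$ such that*

$$M_p/P^{3/4}\to\nu_1,\qquad M'_p/P^{3/4}\to\nu_2,\qquad M_p+M'_p+\eta M_pM'_p-Y_p\to0 .$$

*Proof.* Let $f(M)=(Y_p-M)/(1+\eta M)$. Uniformly on the interval $[\nu_1P^{3/4},\,\nu_1P^{3/4}+P^{1/2}]$,

$$1+f'(M)=1-\frac{1+\eta Y_p}{(1+\eta M)^2}=(\nu_1-\nu_2+o(1))P^{-1/4}.$$

As $M$ runs through the even integers of this interval, $M+f(M)$ moves monotonically, in steps of size $\mathcal O(P^{-1/4})$, over a distance tending to infinity. For some even $M$, the value $f(M)$ is therefore within $\mathcal O(P^{-1/4})$ of an even integer $M'$. We conclude with the identity $M+M'+\eta MM'-Y_p=(1+\eta M)(M'-f(M))$. ∎

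### Proof of Theorem 5.2

**Reduction to one term.** Rounding is odd and each input is used once, so the value of a subtree can be negated by negating some of its inputs. We may thus replace subtractions by additions.

Fix a term $T$. At each addition of $T$, the operand not used by $T$ can be given any value $a\in\mathbb F_p$ without rounding error, by writing $a=a+0$ or $a=a\times1$ recursively. We treat this operand as a *free input*. What remains is a tree whose operations are those of $T$. Its inputs other than the free ones are called *leaves*.

We write the value of a leaf or operation as $1+\eta\xi$, and call $\xi$ its *coordinate*. We write a free input as $\eta y$. Before rounding, an addition produces the coordinate $\xi+y$, and a multiplication produces $\xi+\xi'+\eta\xi\xi'$. Rounding changes a coordinate $\xi$ by $\varepsilon(\xi;U)$.

Let $\varepsilon_g$ denote this change at $g$. All coordinates used below are $\mathcal O(P^{3/4})$, uniformly in the thresholds. Hence $|\varepsilon_g|\le2$, and the exact values of leaves and operations tend to $1$.

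An *antichain* is a nonempty subset of $T$ in which no element is below another. Induction on the tree, using $\hat x\hat y-xy=y(\hat x-x)+x(\hat y-y)+(\hat x-x)(\hat y-y)$, gives

$$\hat z-z=\sum_{S\text{ antichain}}a_S\,\eta^{|S|}\prod_{g\in S}\varepsilon_g. \tag{A.1}$$

Each $a_S$ is a product of boundedly many exact values, so $a_S\to1$.

**Good antichains.** Call $S$ *good* if

$$\mathbb E\Big[F\prod_{g\in S}\psi_{\theta_g}(U_g)\Big]=0$$

for all $\theta_g$ and all bounded measurable functions $F$ of the thresholds of $T$ below $S$. It suffices to check this for dyadic $\theta_g$ and for $F=\prod_h\mathbf 1[U_h<\theta_h]$ with $\theta_h\in[0,1)$. Indeed, the marginals are continuous, and boxes determine a signed measure.

If $S$ is good, then $\mathbb E\prod_{g\in S}\varepsilon_g=0$ in every precision. This is because the operands of $S$ take finitely many values, determined by the thresholds below $S$.

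Suppose that all antichains are good. For nonempty $J\subseteq T$, taking for $S$ the maximal elements of $J$ gives $\mathbb E\prod_{g\in J}\psi_{\theta_g}(U_g)=0$. Expanding $\prod_{g\in T}(\theta_g+\psi_{\theta_g}(U_g))$ then yields

$$\mathbb P(U_g<\theta_g\text{ for all }g\in T)=\prod_{g\in T}\theta_g,$$

which is the claimed independence. Some term has $m$ operations, so $H_b(\mu)\ge mb$, and Theorem 3.2 gives $\rho(G)=m$.

It remains to rule out a bad antichain. Choose a bad antichain $S$ of minimum size $r$ and, among these, with the most operations at or below it. Fix reals $\tau_g$ for $g\in S$, and $\theta_h\in[0,1)$ for $h$ below $S$. Let $e_h=\mathbf 1[U_h<\theta_h]$.

**Choice of inputs below $S$.** Let $h$ be a leaf or operation below $S$, and let $N_p\sim\nu P^{3/4}$ be even integers, with $\nu\ne0$. Put $d=1$ if $\nu<0$ and $d=2$ if $\nu>0$. We claim that $h$ can be *placed at* $N_p$. This means that, for suitable inputs of its subtree, its coordinate is almost surely equal, for $p$ large enough, to

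$$N_p+d\sum_{h'\in T\text{ at or below }h}e_{h'} .$$

We proceed by induction.

- A leaf is given the value $1+\eta N_p$.
- For an addition, place its operand at $N_p$, and take for $y$ a $p$-bit approximation of $d\theta_h$.
- For a multiplication, apply Lemma A.1 with $Y_p=N_p+d\theta_h$, $\nu_1=\nu/3$ and $\nu_2=2\nu/3$. Place the operands at $M_p$ and $M'_p$.

In the last two cases, the coordinate before rounding is $N_p+d\sum_{h'\text{ below }h}e_{h'}+d\theta_h+o(1)$. The grid spacing there is $d$. Unless $U_h=\theta_h$, rounding eventually replaces $d\theta_h+o(1)$ by $de_h$. This proves the claim, and shows that $\varepsilon_h\to d\psi_{\theta_h}(U_h)$.

**Choice of the other inputs.** If $g\in S$ is an addition, place its operand at some $N_p\sim-P^{3/4}$, and take for $y$ a $p$-bit approximation of $\tau_g-N_p$. If $g\in S$ is a multiplication, apply Lemma A.1 with $Y_p=\tau_g$, $\nu_1=1$ and $\nu_2=-1$, and place the operands at $M_p$ and $M'_p$. In both cases, the coordinate of $g$ before rounding tends to

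$$\tau_g+\sigma_g,\qquad \sigma_g=\sum_{h\text{ below }g}d_he_h,$$

where the $d_h\in\{1,2\}$ do not depend on the parameters $\tau$ and $\theta$.

Set all remaining leaves to $1$ and all remaining free inputs to $0$. Operations incomparable with every element of $S$ are then exact. Above $S$, coordinates are bounded, so in the limit a multiplication adds the coordinates of its operands.

At $S$ and above it, each limiting coordinate before rounding takes finitely many values. The corresponding threshold almost surely avoids the finitely many resulting discontinuities. Hence every $\varepsilon_h$ converges almost surely to a limit $\varepsilon_h^*$. For $g\in S$, we have $\varepsilon^*_g=\varepsilon(\tau_g+\sigma_g;U_g)$. Moreover, $\varepsilon_h^*$ depends on $\tau_g$ only if $g$ is at or below $h$.

**Isolating $S$.** Take expectations in (A.1) and divide by $\eta^r$. Good antichains, which include all those of size less than $r$, contribute zero. Antichains of size greater than $r$ contribute $\mathcal O(\eta)$. Unbiasedness and bounded convergence give

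$$\sum_{S'\text{ bad},\ |S'|=r}\mathbb E\prod_{h\in S'}\varepsilon_h^*=0$$

for all values of the parameters.

For each $g\in S$ in turn, take the difference between $\tau_g$ and $\tau_g-2$. This removes $S'$ unless every element of $S$ is at or below an element of $S'$. By the choice of $S$, only $S'=S$ remains. Therefore

$$\mathbb E\prod_{g\in S}W(\tau_g+\sigma_g;U_g)=0. \tag{A.2}$$

Different factors in (A.2) have disjoint parameters. Each factor can thus be replaced by any linear combination of its versions.

Fix $g\in S$. Replace $\theta_h$ by $0$ for $h$ outside a subset of the operations below $g$, and take the alternating sum over all subsets. This produces

$$\Big(\prod_{h\text{ below }g}e_h\Big)(\Delta W)(\tau_g;U_g),$$

where $\Delta$ is the product of the forward differences with steps $d_h$.

Now $(\Delta W)(\tau-\sum_h d_h)$ equals $W(\tau)$ plus a linear combination of $W(\tau-1),W(\tau-2),\dots$, and $W(\tau)=0$ for $\tau\le0$. By induction on $\lceil\tau\rceil$, each $W(\tau;\cdot)$ is a finite linear combination of values of $\Delta W$. By Lemma 5.1, so is $\psi_\theta$ for dyadic $\theta$. Hence

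$$\mathbb E\prod_{g\in S}\Big(\psi_{\theta_g}(U_g)\prod_{h\text{ below }g}e_h\Big)=0$$

for all dyadic $\theta_g$. This shows that $S$ is good, a contradiction. ∎

## Appendix B. DAGs

### Proof of Theorem 5.3

**The DAG.** We use positive integers $s$, and $k_i,L_i$ for $1\le i\le s$, which are fixed at the end of the proof. An input is *fresh* if it is used nowhere else.

- A *block* of stage $i$ is a start node followed by a *chain* of $L_i$ successive additions of fresh inputs. These additions are called *active*.
- A *family* of stage $i$ consists of $k_i$ blocks of stage $i$ that share no operation and no input, including in their substructures.
- At stage $1$, the start node is a fresh input. At stage $i\ge2$, it is built from a family of stage $i-1$. We subtract a fresh input from the end of each chain, sum the differences pairwise, and add a fresh input.
- Each block has a *probe*, computed from the end of its chain by a subtraction, a multiplication, an addition and a subtraction, each with a fresh input. Higher blocks do not use probes.
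- Each family has a *test*: the product of its probes, multiplied by a fresh input called the *selector*.

The DAG $G_m$ consists of one family of stage $s$ and everything nested in it. Its output is the pairwise sum of the tests of all families. The probes of a family depend on disjoint sets of operations, so $G_m$ is multi-linear.

Fix $p$, $b$ and $\mu$ as in the theorem. Let $q=2^b$ and $X_g=\lfloor qU_g\rfloor$.

**Values along a chain.** Choose $\theta_g\in\{0,1/q,\dots,1\}$ for each active $g$, and give $g$ the input $2\theta_g-2$. Give the value $P+2$ to all inputs used to form start nodes.

For a start or chain node $v$, let $A_v$ be the set of active operations at or below $v$. Let $E_v$ be the event that $U_g<\theta_g$ for all $g\in A_v$. We claim that

$$\hat v=P+2\ \text{ on }E_v,\qquad \hat v\text{ is an integer in }[P+2-2|A_v|,\,P]\ \text{ otherwise.} \tag{B.1}$$

We proceed by induction. When a start node is formed, each difference is $0$ or an integer at most $-2$. All partial sums have magnitude at most $2n\le P/2$, so these operations are exact and (B.1) holds.

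At an active operation $g$, the operand $P+2$ gives $P+2\theta_g$. This rounds to $P+2$ if $U_g<\theta_g$, and to $P$ otherwise. An integer operand $a\le P$ gives an integer in $[a-2,a]$. This proves (B.1).

Now let $c$ be an operation in the chain of a block $B$, with chain operand $v$. Give the later operations of this chain the input $0$. Give $c$ either the input $2\theta-2$ or the input $2\theta-4$, with $\theta\in\{0,1/q,\dots,1\}$. Both are in $\mathbb F_p$ because $b\le p-1$. By (B.1) and Lemma 5.1, the two resulting end values differ by

$$2+W(\hat v-P+2\theta-2;U_c)=2+\mathbf 1_{E_v}W(2\theta;U_c). \tag{B.2}$$

**Values of a probe.** In these settings, the end value is $P+\sigma$ for an integer $\sigma\in[-P/2,2]$. Put $N=P/2$. For $0\le j<N$, give the probe the inputs $P-j$, $1/N$, $3P/4$ and $3P/4$. Only its addition can be inexact. If $U'$ is the threshold of that addition, the probe equals

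$$\Big\lceil\frac{\sigma+j}{N}-U'\Big\rceil\in\{-1,0,1,2\}.$$

The sum of these values over $j$ increases by exactly $1$ when $\sigma$ increases by $1$. It is therefore $\sigma$ plus a function of $U'$ alone. With the inputs $0,0,1,0$, the probe equals $1$.

Consider all settings of the inputs for which the probe of $B$ always lies in $\{-1,0,1,2\}$. Let $\mathcal V(B)$ be the linear span of the resulting probe values, viewed as functions of the thresholds. We have shown that $\mathcal V(B)$ contains the constant $1$ and the functions (B.2).

By Lemma 5.1, it contains $\mathbf 1_{E_v}\psi_\theta(U_c)$. Taking differences in $\theta$ and in the $\theta_g$, it contains

$$f_c=\Big(\mathbf 1[X_c=x_c]-\frac1q\Big)\prod_{g\text{ active, below }c}\mathbf 1[X_g=x_g] \tag{B.3}$$

for every choice of integers $x_g\in\{0,\dots,q-1\}$.

**Orthogonality.** Consider a family with blocks $B_1,\dots,B_k$. Set its selector to $1$ and all other selectors to $0$. If its probes lie in $\{-1,0,1,2\}$, then the output is exactly their product.

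This product has the same mean under $\mu$ as under the independent law, since both laws are unbiased in precision $p$. The blocks have disjoint inputs. By linearity in each factor, the two means also agree for any product of elements of $\mathcal V(B_1),\dots,\mathcal V(B_k)$.

Let $I\subseteq\{1,\dots,k\}$ be nonempty, and let $c_j$ be in the chain of $B_j$ for $j\in I$. Taking the factor $1$ for $j\notin I$ gives

$$\mathbb E_\mu\prod_{j\in I}f_{c_j}=0, \tag{B.4}$$

because this mean is zero under the independent law.

**Bounding probabilities.** Fix all the $x_g$. For a set $A$ of operations, write $\pi(A)=\mathbb P_\mu(X_g=x_g\text{ for all }g\in A)$. Let $\pi_i$ be the maximum of $\pi(A)$, where $A$ is the set of all active operations in or below a family of stage $i$. Set $\pi_0=1$.

Fix a family of stage $i$, and write $k=k_i$. For a nonzero vector $l\in\{0,\dots,L_i\}^k$, let $I=\{j:l_j>0\}$ and $|l|=\sum_j l_j$. For $j\in I$, let $c_j$ be the $l_j$th operation of the chain of $B_j$. Let $A(l)$ be the set of active operations at or below these $c_j$. We prove by induction on $|l|$ that

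$$\pi(A(l))\le(2k/q)^{|l|}\,\pi_{i-1}. \tag{B.5}$$

Expanding (B.4) with (B.3) gives

$$\pi(A(l))\le\sum_{\emptyset\ne J\subseteq I}q^{-|J|}\,\pi\big(A(l)\setminus\{c_j:j\in J\}\big).$$

Let $l'$ be obtained from $l$ by subtracting $1$ from the coordinates in $J$. If $l'\ne0$, the set on the right contains $A(l')$, and the induction hypothesis applies. If $l'=0$ and $i\ge2$, it contains all active operations in or below some family of stage $i-1$. If $l'=0$ and $i=1$, we bound its probability by $\pi_0=1$.

In every case, the probability is at most $(2k/q)^{|l|-|J|}\pi_{i-1}$. Inequality (B.5) follows, since

$$\sum_{\emptyset\ne J\subseteq I}(2k)^{-|J|}\le\Big(1+\frac1{2k}\Big)^k-1\le e^{1/2}-1<1 .$$

Taking $l=(L_i,\dots,L_i)$ gives $\pi_i\le(2k_i/q)^{k_iL_i}\pi_{i-1}$. Provided that all $k_i\le m$, we obtain

$$\pi_s\le(2m/q)^\ell,\qquad \ell=\sum_{i=1}^sk_iL_i .$$

Since the $x_g$ were arbitrary, this proves property 2.

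**Choice of parameters.** Let $\Lambda=\lceil\log_2m\rceil$ and $\alpha_i=\Lambda^3(1+1/\Lambda)^i$. Let $s$ be the largest index with $\alpha_s\le m/\Lambda$, and set

$$L_i=\lfloor\alpha_i-\alpha_{i-1}\rfloor-\Lambda-2,\qquad k_i=\Big\lfloor\frac{m-\Lambda^4}{\alpha_i}\Big\rfloor .$$

For large $m$, these integers are positive and $k_i\le m$.

Each stage raises the level of the chain ends by at most $L_i+\Lambda+2$. A chain of stage $i$ therefore ends at a level $t_i\le\alpha_i-\alpha_0\le\alpha_i-5$. A test of stage $i$ has level $k_i(t_i+5)\le m-\Lambda^4$.

We have $s=\mathcal O(\Lambda^2)$, and there are at most $sm^s$ blocks, each accounting for $\mathcal O(m)$ operations. Hence $\log_2n=\mathcal O(\Lambda^3)$. The final pairwise sum adds $\mathcal O(\Lambda^3)$ levels, which is at most $\Lambda^4$ for large $m$. This proves property 1.

Finally, $\alpha_i-\alpha_{i-1}=\alpha_{i-1}/\Lambda\ge\Lambda^2$ and $m/\alpha_i\ge\Lambda$. Uniformly in $i$,

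$$k_iL_i\ge\frac{m}{\alpha_i}\cdot\frac{\alpha_{i-1}}{\Lambda}\big(1-\mathcal O(1/\Lambda)\big)=\frac m\Lambda\big(1-\mathcal O(1/\Lambda)\big).$$

Since $s\ge\Lambda\ln(m/\Lambda^4)-1$, we obtain $\ell\ge m\ln m-\mathcal O(m\ln\ln m)$.

Property 2 bounds the entropy from below by $\ell\,(b-\log_2(2m))$. For a law that is unbiased in every precision, this holds for all $b$. Its lower information dimension [1] is thus at least $\ell$, and $\rho(G_m)\ge\ell$. ∎
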